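# Control Without Decoding: Instance-Optimal Sample Complexity in Communicating Block MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to learn a good policy in an episodic Block MDP whose $n$ contexts have no known structure. Decoding the latent states takes $\Omega(n)$ samples, and existing guarantees for policy learning are at least linear in $n$. We show that control is not subject to this barrier, and we determine what replaces it. Let $L$ be the length of the longest action sequence that, played blindly from a suitable latent state, earns a near-optimal reward per step. For every Block MDP with bounded latent diameter and no heavy contexts, the sample complexity at fixed accuracy is of order $n/L$, up to polylogarithmically many episodes and a constant factor in the accuracy. The lower bound holds instance by instance, even when the latent model is known. The matching algorithm needs neither that model nor an oracle. Up to polylogarithmic factors, the same law gives the entire learning curve, and its sublinear part is attained by reward-free exploration under a fixed behavior policy.

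## 1 Introduction

A reinforcement learning (RL) agent often faces a huge number of possible observations although only a few hidden states matter. Block MDPs (BMDPs) are the standard model of this situation (Krishnamurthy et al., 2016; Du et al., 2019). Each of $n$ observations, or *contexts*, is emitted by exactly one of $S$ latent states, and the latent state drives the dynamics.

Jedra et al. (2023) asked what this structure is worth when nothing is known about the assignment of contexts to states. They showed that accurate decoding from $T$ episodes of length $H$ requires $TH=\omega(n)$, gave a nearly optimal decoder, and derived sample complexities linear in $n$ for policy learning. Their analysis assumes that all latent transition probabilities are comparable, so the system forgets its state in a few steps. They propose communicating dynamics as the natural relaxation.

A linear dependence on $n$ may look unavoidable, since a learner with $o(n)$ samples has never seen almost any of the contexts it will meet. We therefore ask: (i) Must an agent decode, or even see, most contexts in order to act nearly optimally? (ii) If not, which property of the latent model determines the number of samples?

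**Contributions.** We answer both questions for communicating BMDPs. Let $U(L)$ be the best reward per step of a fixed action sequence of length at least $L$, started from the most favorable latent state. Informally, the best value achievable with $TH$ samples is
$$\min\{V^\star,\ U(n/TH)\},$$
where $V^\star$ is the optimal reward per step.

*1. The sample complexity of each instance*

(a) We prove that no algorithm achieves more than $U(L)+O(LTH/n)$, for any $L$. This holds for every latent model and under adaptive exploration.

(b) When $U(L)$ is close to $V^\star$, we learn a near-optimal policy from $O(n/L)+\widetilde O(H)$ samples. The policy recognizes a small set of contexts, called *landmarks*, and acts blindly in between. On the BMDP family used in the experiments of Jedra et al., the sample complexity can be as small as $\widetilde O(\sqrt n)$.

*2. Reward-free exploration with sublinearly many samples*

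(a) From $\widetilde O(n/L+H)$ reward-free samples, collected under a fixed behavior policy, we build a list of polylogarithmically many policies. For every latent reward function, one of them nearly attains $U(L)$, whether or not $U(L)$ is close to $V^\star$.

(b) Both algorithms use a result of independent interest. For fixed numbers of states and actions, one set of $\mathrm{polylog}(L)$ action sequences contains a near-optimal open-loop plan of length $L$ for every MDP.

## 2 Models and Objectives

### 2.1 Episodic block MDPs

Let $\mathcal S,\mathcal A,\mathcal X$ be the sets of latent states, actions and contexts, of sizes $S\ge2$, $A$ and $n$. An episode has $H\ge S+2$ steps and starts from $s_1\sim\mu$. At step $h$ the agent sees $x_h\sim q(\cdot|s_h)$ and chooses $a_h$. The state then moves to $s_{h+1}\sim p(\cdot|s_h,a_h)$. The distributions $q(\cdot|s)$ have disjoint supports. We write $f(x)$ for the state emitting $x$, and set $q(x)=q(x|f(x))$ and $q(\Lambda)=\sum_{x\in\Lambda}q(x)$.

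The reward at step $h$ lies in $[0,1]$. It is drawn independently from an unknown law that depends only on $(s_h,a_h)$ and has mean $r(s_h,a_h)$. A *policy* chooses $a_h$, possibly at random, from the contexts and actions of the current episode. Its value is $V^\pi=\frac1H\mathbb E_\pi\sum_h r(s_h,a_h)$, and $V^\star=\sup_\pi V^\pi$.

An algorithm interacts for $T$ episodes and returns a policy $\hat\pi$. It observes rewards during training unless it is called *reward-free*. The deployed policy does not observe rewards.

Jedra et al. instead reveal the reward as a function of the context. We use unknown latent rewards because a revealed reward table could itself serve as a decoder.

### 2.2 Open-loop values and sample complexity

A *word* is a finite sequence of actions. For a word $w$ of length $\ell$, define
$$v(s,w)=\frac1\ell\,\mathbb E\Big[\sum_{t=1}^\ell r(s_t,w_t)\,\Big|\,s_1=s\Big],\qquad u_\ell=\max_{s,\ |w|=\ell}v(s,w).$$
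For an integer $L\ge1$, the *open-loop value* is
$$U(L)=\begin{cases}\max_{L\le\ell\le H}u_\ell,& L\le H,\\[2pt] \max_{|w|=H}\sum_s\mu(s)v(s,w),& L>H.\end{cases}$$
The second line, also written $U(\infty)$, is the best value of an agent that never looks at a context. The function $U$ is nonincreasing, depends only on the latent model, and satisfies $U(1)\ge V^\star$. For a target $v\le V^\star$, the *open-loop horizon* is
$$L(v)=\sup\{L:U(L)\ge v\}\in\{1,\dots,H\}\cup\{\infty\}.$$

The names of the contexts should carry no information. We therefore define $N(v)$ as the least $TH$ for which some algorithm achieves $\mathbb E V^{\hat\pi}\ge v$ under every relabeling of the contexts of the given BMDP. The algorithm in this definition may be tailored to the latent model.

### 2.3 Assumptions

**Assumption 1 (Bounded diameter).** From any latent state, any other can be reached in expected time at most $D$ by a policy that observes the latent state.

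**Assumption 2 (No heavy contexts).** $q(x)\le\eta/n$ for all $x$.

Assumption 1 is the usual quantitative form of communication (Jaksch et al., 2010). It allows zero transition probabilities and periodicity, and $p$ may depend on $n$. Assumption 2 implies $S\le\eta$. The regularity conditions of Jedra et al. with parameter $\eta_0$ imply both assumptions, with $D=\eta_0S$ and $\eta=\eta_0^2S$.

A *scramble* is a sequence of uniformly random actions whose length is uniform on $\{1,\dots,S\}$. Let $\gamma>0$ be such that a scramble, from any state, ends in each state with probability at least $\gamma$. By Lemma 1 below, $\gamma=S^{-1}(SAD)^{-S}$ is always valid, and any larger valid value may be used. Repeated scrambles show that we may take $D\le S/\gamma$. Our algorithms know only $n,S,A,H,\eta,\gamma$.

Throughout, $\epsilon,\delta\in(0,1/2]$. The letters $P$ and $K$ denote quantities, changing from line to line, that satisfy
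$$P\le\Big(\frac{A\eta}{\gamma\epsilon}\Big)^{c},\qquad K\le\Big(\frac{\eta\log(2+\min\{L,H\})}{\gamma\epsilon}\Big)^{C}.$$
Here $c$ is an absolute constant and $C$ depends only on $S$ and $A$. We write $K_0$ for a quantity of the second kind without the logarithm. None of these bounds involves $n$.

## 3 Fundamental Lower Bound on the Achievable Value

Our first theorem, proved in Appendix B, holds for each instance separately.

**Theorem 1.** *Consider a BMDP satisfying Assumption 2 and any algorithm using $T$ episodes. There is a relabeling of the contexts under which, for all $L\ge1$,*
$$\mathbb E V^{\hat\pi}\le U(L)+\frac{2\eta L(T+1)H}{n}.$$

The agent meets a familiar context only about once every $n/TH$ steps, and between two such meetings it is effectively blind. The difficulty lies in the converse. Almost every familiar context was seen exactly once, so the learner must know how to use it after a single visit.

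## 4 Landmark Algorithms

### 4.1 Algorithms

A *landmark policy* is given by a set $\Lambda\subseteq\mathcal X$ and a word $w_x$ of length $\ell$ for each $x\in\Lambda$. It repeats scrambles until one ends at a context $x\in\Lambda$, then plays $w_x$, and starts again.

The learner must find good words without knowing the latent model. An ordinary grid over transition kernels has size polynomial in $\ell$, which would erase the gain of a factor $L$. The following proposition, proved in Appendix C, avoids this loss.

**Proposition 1.** *For $\ell\ge1$ and $\xi\in(0,1/2]$, there are a set $\mathcal P$ of latent kernels and a set $\mathcal W$ of words of length $\ell$ with the following properties. They depend only on $(S,A,\ell,\xi)$ and have size at most $(\log(2+\ell)/\xi)^{O(S^3A)}$.*

*(i) For every $p$ there is $\hat p\in\mathcal P$ such that, for every initial state and every word of length at most $\ell$, the laws of the final state under $p$ and $\hat p$ are within $\xi$ in total variation.*

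*(ii) For every $(p,r)$ and every word $w$ of length $\ell$, some $w'\in\mathcal W$ satisfies $v(s,w')\ge v(s,w)-5\xi$ for all $s$.*

A *run* of a word is a scramble followed by that word. In both algorithms $L\le H$, and each run is given a slot of $L$ steps. Thus $R$ runs cost at most $2RL+H$ samples.

We may also assume $n\ge L^2$. Otherwise the learner and its policy append to each context an independent uniform symbol from an alphabet of size $\lceil L^2/n\rceil$. This preserves both assumptions and increases $n/L$ by at most $L\le H$.

**Reward-free exploration.** Set
$$\xi=\frac\epsilon{18},\quad \ell=\lfloor\xi L\rfloor,\quad m=\Big\lfloor\frac{\xi\ell}{2^S}\Big\rfloor,\quad \rho=\frac{\gamma\xi}{14\eta},$$
$$\theta=\frac{\gamma}{8\lceil\eta/\rho\rceil^S},\quad d=\Big(\frac{470\eta^2}{\rho^3\theta}\Big)^4,\quad R=\Big\lceil\frac{dn}{m^2}\Big\rceil.$$
Let $\mathcal R$ be the set of reward functions whose values are multiples of $\xi$.

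> **Algorithm 1 (Landmarks from collisions).** For each $(\hat p,r)\in\mathcal P\times\mathcal R$, repeat the following $\lceil\frac2\theta\log\frac{|\mathcal R|}\delta\rceil$ times on fresh episodes.
>
> 1. *Plan.* In the model $(\hat p,r)$, find a state $s^\circ$ and a word $w$ of length $\ell$ whose value is within $\xi$ of the maximum. Put
> $$\hat v_t(s)=\tfrac1\ell\,\mathbb E_{\hat p}\Big[\sum_{k=t}^\ell r(s_k,w_k)\,\Big|\,s_t=s\Big],\qquad G_t=\{s:\hat v_t(s)\ge\hat v_1(s^\circ)-10\xi\}.$$
> By pigeonhole, choose a set $\mathcal T$ of $m$ times $t\le\xi\ell$ with a common $G_t=G$. Let $w'$ be the suffix of $w$ starting at $\min\mathcal T$, extended arbitrarily to length $\ell$.
> 2. *Collect.* Perform $R$ runs of $w$. The $m$ observations made in run $i$ at the times $\mathcal T$ form *bag* $i$.
> 3. *Count collisions.* Mark each observation as *stored* or *probe* by a fair coin. Let $B_j$ be the set of contexts whose first stored occurrence is in bag $j$. Set
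> $$C_{ij}=\tfrac{4n}{m^2}\,\#\{\text{probes of bag } i \text{ that lie in } B_j\}.$$
> 4. *Embed.* Let $\hat Z$ minimize $\|C-\hat Z\|_F^2$, to additive error $1$, over positive semidefinite matrices with diagonal at most $\eta$. Let $\hat y_1,\dots,\hat y_R$ be the rows of the square root of its best rank-$S$ approximation.
> 5. *Output.* Draw $i_0$ uniformly and set $I=\{j:\|\hat y_j-\hat y_{i_0}\|\le3\rho\}$. Add to the list the landmark policy with $\Lambda=\bigcup_{j\in I}B_j$ and $w_x=w'$ for all $x$.

**Learning with observed rewards.** Rewards let us select one word before collecting landmarks, which removes all logarithms from the leading term. The parameters are now
$$\xi=\frac\epsilon7,\quad\alpha=\frac{\gamma\xi}{32\eta},\quad\theta=\frac{\gamma^2\alpha}4,\quad L_1=\lfloor\alpha L\rfloor,$$
$$\ell=\Big\lfloor\Big(\frac{\alpha\xi\theta}3\Big)^2L_1\Big\rfloor,\quad d=\frac{4SL_1}{\gamma\xi\ell},\quad R=\Big\lceil\frac{dn}{L_1^2}\Big\rceil.$$
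Let $\mathcal W$ be given by Proposition 1 with length $L_1$ and precision $\alpha/5$. The *score* of a run is its average observed reward along the word.

> **Algorithm 2 (Landmarks from replay).**
>
> 1. *Select.* Perform $J=\lceil\frac{16}{\gamma\alpha}\log\frac{4|\mathcal W|}{\alpha\xi}\rceil$ runs of each word in $\mathcal W$. Choose a word $w$ and a multiple $y$ of $\alpha$, with $y$ as large as possible, such that at least $\gamma\alpha J/2$ runs of $w$ scored at least $y$.
> 2. *Collect.* Perform $\lceil2R/\theta\rceil$ new runs of $w$. Keep the first $R$ that score at least $y$, or all such runs if there are fewer.
> 3. *Output.* Every context seen at a time $t\le L_1-\ell+1$ of a kept run becomes a landmark, with word $w_t\cdots w_{t+\ell-1}$. For a repeated context, use its first occurrence.

### 4.2 Performance guarantees

The following results hold under Assumptions 1 and 2 and are proved in Appendices D and E. For fixed $S$ and $A$, all running times are polynomial in $n$, $H$, $\eta/(\gamma\epsilon)$ and $\log(1/\delta)$.

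**Theorem 2 (Reward-free setting).** *Let $K_0\le L\le H$. Algorithm 1 uses a fixed behavior policy that ignores the contexts, observes no rewards, and takes*
$$TH\le K\Big(\frac nL+H\Big)\log\frac1\delta$$
*samples. It returns a list $\Pi$ of at most $K\log(1/\delta)$ policies. With probability at least $1-\delta$, simultaneously for all latent reward functions,*
$$\max_{\pi\in\Pi}V^\pi\ge U(L)-\epsilon.$$
*For $L>H$, such a list can be produced without any data.*

Once a task is specified, we can select from the list by rolling out each policy for $O(\epsilon^{-2}\log(|\Pi|/\delta))$ episodes and reading the reward at one uniformly random step of each. By Hoeffding's inequality, this loses at most $\epsilon$ with probability at least $1-\delta$. The number of reward observations does not depend on $n$.

**Theorem 3 (Observed rewards).** *Let $\alpha=\gamma\epsilon/(224\eta)$. For every $L\ge1$ there is an algorithm that takes*
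$$TH\le P\,\frac nL+KH$$
*samples and achieves $\mathbb E V^{\hat\pi}\ge V^\star-\epsilon$ on every instance with $U(L)\ge V^\star-\alpha$. The first term can be dropped when $L>H$.*

### 4.3 Sketches of the proofs

Proposition 1 rests on a stability property. A bounded martingale of length $\ell$ can have expected total variation of order $\sqrt\ell$. If it is carried by a Markov chain with $S$ states, its expected variation is only polylogarithmic in $\ell$. Transition probabilities may then be rounded coarsely on a multiplicative scale.

For Theorem 2, consider the conditional expected total reward along a nearly optimal word. Early in the word, this martingale is almost at its largest possible value, so it is unlikely to drop. With constant probability, an entire bag therefore comes from the set $G$ of good starting states. Two bags share about $m^2/n$ contexts on average. Hence a large constant times $n/m^2$ bags suffice for clustering, at a cost of order $n/L$. We cluster bags of contexts, and individual contexts need not be seen twice.

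For Theorem 3, the danger is that a run scores well by luck. Luck averages out over the many short windows of a run. So in a successful run, the following actions also have a high *expected* reward from a typical visited state.

## 5 Sample Complexity of RL in Communicating Block MDPs

### 5.1 Matching bounds

**Corollary 1.** *Under Assumptions 1 and 2, with $\alpha=\gamma\epsilon/(224\eta)$,*
$$\frac{\epsilon}{4\eta}\cdot\frac n{L(V^\star-2\epsilon)}-H\ \le\ N(V^\star-\epsilon)\ \le\ P\,\frac n{L(V^\star-\alpha)}+KH.$$
*More generally, for every target $v\le V^\star$,*
$$N(v+\epsilon)\ge\frac{\epsilon}{4\eta}\cdot\frac n{L(v)}-H,\qquad N(v-\epsilon)\le K\Big(\frac n{L(v)}+H\Big).$$

*Proof.* If $L(v)<\infty$, apply Theorem 1 with $L=L(v)+1\le2L(v)$, for which $U(L)<v$. This gives both lower bounds. The first upper bound is Theorem 3.

For the second, if $L(v)\ge K_0$, apply Theorem 2 and the selection step, each with accuracy and failure probability $\epsilon/4$. Otherwise apply Theorem 3 with $L=1$, and use $n\le K_0n/L(v)$. ∎

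The algorithms need not know $L(v)$. The sample budget determines the input $L$, and their guarantees apply to whichever instance they face.

### 5.2 An example

Take the two-state family from the experiments of Jedra et al. One action keeps the state with probability $\lambda/(1+\lambda)$, a second switches it with that probability, and a third redraws it uniformly. Let $\mu$ be uniform, let each state emit uniformly on $n/2$ contexts, and let the reward be $\mathbf 1\{s=1\}$.

Here $\gamma=1/2$, $\eta=2$, $U(\infty)=1/2$ and $V^\star\ge1-1/\lambda-1/H$. The best word keeps the state, so
$$u_\ell=\frac12+\frac1{2\ell}\sum_{t=0}^{\ell-1}\Big(\frac{\lambda-1}{\lambda+1}\Big)^t\in\Big[1-\frac\ell{2\lambda},\ \frac12+\frac{\lambda+1}{4\ell}\Big].$$
For fixed $\epsilon\le1/8$ and $\lambda,H\ge16$, both horizons in the first display of Corollary 1 have order $\min\{\lambda,H\}$. Therefore
$$N(V^\star-\epsilon)=\Theta\big(n/\min\{\lambda,H\}\big)$$
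up to an additive $\widetilde O(H)$. At $\lambda=H=\sqrt n$, polylogarithmically many episodes suffice. The learner then sees only $\widetilde O(\sqrt n)$ contexts, although ignoring contexts would lose about half of the optimal reward.

**Remark 1.** There is no conflict with the known $\Omega(n)$ bounds. Under the regularity conditions of Jedra et al., changing the initial state changes the total reward of a word by at most $\eta_0$. Blindly repeating the best word of length $\lfloor\sqrt L\rfloor$, and using Lemma 2, gives $U(L)\le U(\infty)+O(\eta_0/\sqrt L)$. So $L(v)$ is bounded whenever $v$ exceeds the blind value by a constant.

**Remark 2.** Assumption 1 cannot be dropped. Suppose the first action must match a uniformly random binary initial state. A match leads to an absorbing state with reward $1$, and a mismatch to one with reward $0$. Then $U(H)=1$. Yet beating $1/2$ by a constant requires recognizing the first context, which takes $\Omega(n/\eta)$ episodes.

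## 6 Related Work

**Reinforcement learning in BMDPs.** The closest work is Jedra et al. (2023). Building on it, van Vuren et al. (2025) obtain regret with an additive term linear in $n$, and show that this term is necessary in the worst case over their class. Guarantees based on function approximation (Du et al., 2019; Misra et al., 2020) grow with the log-cardinality of a function class, which is $\Omega(n)$ for arbitrary decoders. Kong et al. (2020) use sublinearly many samples to estimate the optimal *value* of a contextual bandit. To our knowledge, no earlier work characterizes when a near-optimal *policy* for an unstructured BMDP can be learned from $o(n)$ samples.

**Open-loop control.** Efroni et al. (2022) use open-loop policies when the latent dynamics are within $1/(4SH)$ of deterministic. For deterministic dynamics, Levine et al. (2025) repeat action sequences to gather many observations of one state, an idea related to our bags. Both allow exogenous noise, and both bounds grow with the log-cardinality of a function class. Mixing open-loop and closed-loop control appears in Hansen et al. (1996) and, more recently, as action chunking (Li et al., 2025). Algorithm 2 is a form of episodic control (Lengyel and Dayan, 2007; Blundell et al., 2016). Our results show that these two ideas together attain the optimal dependence on $n$ and $L$.

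**Techniques.** Lemma 5 is a Markov chain version of the first-level Fourier bound for branching programs of Steinke et al. (2014, Theorem 1.5). Our proof adapts the width reduction of Brody and Verbin (2010) and the interwoven restrictions of Steinberger (2013). The persistent sets $G_t$ are in the spirit of the decomposition-separation theorem (Sonin, 2008), which Chatterjee et al. (2022) applied to POMDPs. Clustering sparse data through Grothendieck's inequality is due to Guédon and Vershynin (2016).

## 7 Conclusion and Future Work

In a communicating BMDP, the sample complexity at fixed accuracy is the number of contexts multiplied by the frequency at which a good controller must observe its state. It can be far below the cost of decoding.

Our dependence on $\epsilon$ is polynomial but not sharp, and the exponent in $K$ grows with $S$ and $A$. Improving either is open. Another question concerns heavy contexts, or rewards that remain visible at deployment. The agent then receives information between landmarks, and $U$ should be replaced by the value of a partially observed control problem.

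## Appendix A: Scrambles and Landmark Policies

**Lemma 1.** *Under Assumption 1, one may take $\gamma=S^{-1}(SAD)^{-S}$.*

*Proof.* Draw an edge $s\to s'$ if $p(s'|s,a)\ge1/(SD)$ for some $a$. Suppose a nonempty proper subset had no outgoing edge. Every policy would leave it with probability at most $(S-1)/(SD)$ per step, so the expected exit time would exceed $D$. The graph is therefore strongly connected.

Any $s,s'$, equal or not, are thus joined by a path of length between $1$ and $S$. A scramble has that length and follows that path with probability at least $S^{-1}(SAD)^{-S}$. ∎

**Lemma 2.** *If $\ell\le L\le H$, then $u_\ell\ge U(L)-\ell/L$.*

*Proof.* Cut a word of length $\ell'\ge L$ into pieces of length $\ell$ and a remainder. This gives $\ell'u_{\ell'}\le\ell'u_\ell+\ell$. ∎

**Lemma 3.** *Suppose a policy works in cycles, each made of a search followed by $\ell$ further steps. Suppose that, given the history at the start of a cycle, the search has expected length at most $b\ell$, and the further steps have expected reward at least $u\ell$, where $u\le1$. Then the policy has value at least $u-b-\ell/H$. In particular,*
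$$u_\ell\le V^\star+D/\ell+\ell/H.\tag{1}$$

*Proof.* We may assume $u\ge b$. Continue the process beyond time $H$. Let cycle $k$ have length $\tau_k$, and let $Y_k$ be the reward of its last $\ell$ steps. Given the history at its start, $Y_k-(u-b)\tau_k$ has mean at least $u\ell-(u-b)(1+b)\ell\ge0$.

Sum over the cycles that start by time $H$. There are at most $H$ of them, and their total length is at least $H$. Hence $\mathbb E\sum_kY_k\ge(u-b)H$. At most $\ell$ of this reward falls after time $H$.

For (1), use the policy that decodes exactly, travels to the best starting state, and plays the best word. ∎

**Lemma 4.** *Let $\ell\le\xi H$ and $u\le1$. A landmark policy has value at least $u-3\xi$ if*
$$q(\Lambda)\ge\frac S{\gamma\xi\ell}\qquad\text{and}\qquad\sum_{x\in\Lambda}q(x)\big(u-v(f(x),w_x)\big)_+\le\gamma\xi\,q(\Lambda).$$

*Proof.* Given the past, a scramble ends at context $x$ with probability between $\gamma q(x)$ and $q(x)$. So it ends in $\Lambda$ with probability at least $\gamma q(\Lambda)$, and the expected search length is at most $S/(\gamma q(\Lambda))\le\xi\ell$.

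Given the past and the event that the scramble ends in $\Lambda$, the expected shortfall $(u-v(f(x),w_x))_+$ is at most $\xi$. Apply Lemma 3 with $u-\xi$ and $b=\xi$. ∎

## Appendix B: Proof of Theorem 1 – Fundamental Lower Bound

It suffices to bound the expected value under a uniformly random relabeling. Treat the deployment of $\hat\pi$ as episode $T+1$.

When a context appears for the first time, its label is uniform among the unused labels, whatever its latent state. We may therefore generate the process as follows. Draw a uniformly random list of all labels in advance, and give the $j$-th distinct context the $j$-th label on the list.

At any step, given the past and the current latent state, the context has appeared before with probability at most $\tau=\eta(T+1)H/n$.

Fix an interval of $k$ steps in the last episode. Condition on the list, on all internal randomness of the algorithm and policy, on the earlier history, and on the latent state $s$ at the start of the interval. If the policy were shown the next unused labels of the list, it would play a word $w$ determined by this conditioning. (We may assume $\tau<1$, so there are enough unused labels.)

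Couple the true process with the open-loop execution of $w$ from $s$, using the same transition randomness. They agree throughout the interval unless some context in it has appeared before, which has probability at most $k\tau$. The expected reward per step in the interval is therefore at most $u_k+k\tau$.

If $L\le H$, partition the episode into intervals with lengths in $[L,2L)$ to obtain $U(L)+2L\tau$. If $L>H$, use the whole episode as one interval and do not condition on $s_1$. This gives $U(L)+H\tau$. ∎

## Appendix C: Proof of Proposition 1 – Small Sets of Models and Words

### C.1 Variation of finite-state martingales

**Lemma 5.** *Let $X_0,\dots,X_{\ell'}$, with $\ell'\le\ell$, be a time-inhomogeneous Markov chain with at most $S$ states at each time and deterministic $X_0$. Let $Y\in[0,1]$ be a function of $X_{\ell'}$, and let $M_t=\mathbb E[Y|X_t]$. With $k=\lceil2\log\ell\rceil+4$,*
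$$\sum_t\mathbb E|M_t-M_{t-1}|\le(5k^2)^S.$$

*Proof.* Let $F_S$ be the supremum of the left side over all such chains. Then $F_1=0$. We bound $F_S$ in terms of $F_{S-1}$.

**Step 1: random maps.** Write $M_t=g_t(X_t)$. Adding dummy states if needed, label the states at each time by $1,\dots,S$ so that $g_t$ is nondecreasing. Take independent uniform variables $\omega_t$, and let $\Gamma_t(s)$ be the $\omega_t$-quantile of the transition law from $s$ at step $t$. Realize the chain as $X_t=\Gamma_t(X_{t-1})$.

Any two realizations of $\Gamma_t$ are pointwise comparable. Comparable bijections are equal, because their values have the same sum. So at most one realization of $\Gamma_t$ is a bijection.

For a set $B$ of times, put
$$Y_B=\mathbb E[Y\,|\,(\Gamma_t)_{t\in B}]-\mathbb EY,\qquad \mathcal I(B)=\mathbb E|Y_B|.$$
Let $\Gamma'_t$ be an independent copy of $\Gamma_t$. By comparability, the differences $g_t(\Gamma_ts)-g_t(\Gamma'_ts)$ are either all nonnegative or all nonpositive. Jensen's inequality then gives
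$$\mathbb E|M_t-M_{t-1}|\le\mathbb E\Big|\sum_s\mathbb P(X_{t-1}=s)\big(g_t(\Gamma_ts)-g_t(\Gamma_t's)\big)\Big|\le2\,\mathcal I(\{t\}).\tag{2}$$

**Step 2: blocks.** Let $E_t$ be the event that $\Gamma_t$ is not a bijection. Partition time greedily into consecutive blocks so that $\sum_{t\in B}\mathbb P(E_t)$ is at most $2$ for each block $B$, and at least $1$ for each block except possibly the last.

The variable $Y_{\{t\}}$ has mean zero and is constant outside $E_t$. Therefore, for $t\in B$,
$$\mathcal I(\{t\})\le2\,\mathbb E\big[|Y_{\{t\}}|\mathbf 1_{E_t}\big]\le2\,\mathbb E\big[|Y_B|\mathbf 1_{E_t}\big].$$
The count $N_B=\sum_{t\in B}\mathbf 1_{E_t}$ satisfies $\mathbb P(N_B>k)\le e^{2(e-1)-k}\le1/\ell$. Thus $\mathbb E[|Y_B|N_B]\le k\,\mathcal I(B)+|B|/\ell$, and
$$\sum_t\mathcal I(\{t\})\le2k\sum_B\mathcal I(B)+2.\tag{3}$$

**Step 3: losing one state.** Fix the class of blocks whose indices have a given residue modulo $k$. Reveal first all maps outside the class, and then the blocks of the class in order. Let $\Delta_B$ be the change in the conditional mean of $Y$ when $B$ is revealed. By independence, $\mathbb E[\Delta_B|(\Gamma_t)_{t\in B}]=Y_B$, so $\mathcal I(B)\le\mathbb E|\Delta_B|$.

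Consecutive blocks of the class are separated by $k-1$ other blocks. All maps in such a gap are bijective with probability at most $e^{-(k-1)}\le\ell^{-2}$. So, with probability at least $1-1/\ell$, every gap contains a non-bijective map.

Condition on outside maps with this property. The states just before the successive blocks of the class form a Markov chain with deterministic start and at most $S-1$ values at each time. The $\Delta_B$, except the last, are the increments of a martingale of the required form on this chain. Hence the conditional mean of $\sum_B|\Delta_B|$ is at most $F_{S-1}+1$. For any other outside maps, the sum is at most $\ell$. It follows that $\sum_B\mathcal I(B)\le F_{S-1}+2$ over each class.

Summing over the $k$ classes and using (2) and (3) gives $F_S\le4k^2(F_{S-1}+2)+4$. Thus $F_S+2\le5k^2(F_{S-1}+2)$, and the lemma follows by induction. ∎

### C.2 The set of models

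Put $\beta=\xi/(2S\ell)$ and $\kappa=\xi/(2(5k^2)^S)$. Let $\mathcal P$ contain all kernels whose rows are proportional to vectors with entries equal to $0$ or to a power of $1+\kappa$ in $[\beta,1]$. Its size is at most $(2+2\kappa^{-1}\log(1/\beta))^{S^2A}$, as required.

Given $p$, delete its entries below $\beta$ and renormalize to obtain $p'$. By coupling, this changes the law of a trajectory of $\ell$ steps by at most $\ell S\beta=\xi/2$ in total variation.

Round the surviving entries of $p$ up to powers of $1+\kappa$ and renormalize to obtain $\hat p\in\mathcal P$. Then $|\hat p-p'|\le\kappa\min\{\hat p,p'\}$ entrywise.

Fix an initial state, a word $w$, and a $[0,1]$-valued function $Y$ of the final state. Under the kernel $p_z=(1-z)p'+z\hat p$, write $\mathbb E_z[Y|X_t]=g_t(X_t)$. The rows of $\hat p-p'$ sum to zero, so
$$\frac{\mathrm d}{\mathrm dz}\mathbb E_zY=\sum_t\mathbb E_z\sum_{s'}(\hat p-p')(s'|X_{t-1},w_t)\big(g_t(s')-g_{t-1}(X_{t-1})\big).$$
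Since $|\hat p-p'|\le\kappa p_z$, Lemma 5 bounds the absolute value of this derivative by $\kappa(5k^2)^S=\xi/2$. Integrating over $z\in[0,1]$ proves (i).

### C.3 The set of words

Fix $\hat p\in\mathcal P$ and a reward function whose values are multiples of $\xi$. Associate with each word its vector of expected total rewards, indexed by the initial state. Prepending an action is nonexpansive on these vectors in the supremum norm.

Build words backwards, keeping at each length one word per occupied cube of side $\xi$. At most $(1+\ell/\xi)^S$ words are kept at each length. By induction, every word of length $\ell$ has its vector within $\xi\ell$ of that of a kept word. This also implements the planning step of Algorithm 1 in polynomial time.

Finally, keep one word per occupied cube of side $\xi\ell$, which leaves at most $(1+1/\xi)^S$ words. Let $\mathcal W$ be the union of these sets over all $\hat p$ and all such reward functions.

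Rounding the true reward down costs $\xi$. Passing from $p$ to $\hat p$ and back costs $2\xi$, and the two prunings cost $2\xi$. This proves (ii). ∎

## Appendix D: Proof of Theorem 2 – Reward-Free Exploration

For $L>H$, return the words of Proposition 1(ii) with length $H$ and precision $\epsilon/5$.

Now let $L\le H$, and choose $K_0$ so that $L\ge K_0$ implies $m\ge d^2$ and $S+\ell\le L$. Since $n\ge L^2\ge m^2$,
$$d\le dn/m^2\le R\le2dn/m^2.\tag{4}$$
Also $m\ge\xi^2L/2^{S+2}$, so one repetition costs at most $2RL+H\le K_0n/L+H$ samples. The bounds on the number of samples and policies follow from Proposition 1.

Fix $r\in\mathcal R$, and let $\hat p$ approximate $p$ as in Proposition 1(i). We show that one repetition for $(\hat p,r)$ yields a policy of value at least $u_\ell-16\xi$ with probability at least $\theta/2$.

### D.1 Pure bags

Call a bag *pure* if all its contexts have latent states in $G$.

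**Lemma 6.** *We have $v(s,w')\ge u_\ell-13\xi$ for all $s\in G$. Each bag is pure with probability at least $\gamma/2$, given the previous runs.*

*Proof.* Define $v_t$ like $\hat v_t$, but with $p$ in place of $\hat p$. Proposition 1(i) gives $|v_t-\hat v_t|\le\xi$, and the maximal word values in the two models also differ by at most $\xi$. Hence
$$u_\ell-2\xi\le\hat v_1(s^\circ)\le u_\ell+\xi,\qquad v_1(s^\circ)\ge u_\ell-3\xi.$$
For $s\in G_t$ we obtain $v_t(s)\ge u_\ell-13\xi$. Rewards are nonnegative, so extending a suffix to length $\ell$ gives a word of value at least $v_t(s)$. This proves the first claim, and also shows that $v_t\le u_\ell$ everywhere.

The scramble ends in $s^\circ$ with probability at least $\gamma$. From there,
$$Q_t=u_\ell+\xi-\frac1\ell\sum_{k<t}r(s_k,w_k)-v_t(s_t),\qquad t\le\xi\ell,$$
is a nonnegative martingale with $Q_1\le4\xi$. By Doob's maximal inequality, it stays below $8\xi$ with probability at least $1/2$. On that event $v_t(s_t)\ge u_\ell-8\xi$, so $\hat v_t(s_t)\ge u_\ell-9\xi\ge\hat v_1(s^\circ)-10\xi$. Thus $s_t\in G_t$ for all $t\le\xi\ell$. ∎

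By stochastic domination and Chernoff's bound, at least $\gamma R/4$ bags are pure with probability at least $1-e^{-\gamma R/16}\ge0.9$.

### D.2 Embedding the bags

Condition on all latent trajectories. The actions ignore the contexts, so the observations are now independent.

Let $\phi_i(s)$ be the fraction of bag $i$ emitted by $s$, and let $c_s=n\sum_xq(x|s)^2\in[1,\eta]$. Define
$$\psi_i=\big(\sqrt{c_s}\,\phi_i(s)\big)_{s\in\mathcal S},\qquad Z_{ij}=\langle\psi_i,\psi_j\rangle,$$
$$W_j(s)=\frac{2n}m\,q(B_j|s),\qquad e_j=\sum_s|W_j(s)-c_s\phi_j(s)|.$$
Let $y_i$ be the rows of $Z^{1/2}$. They have Gram matrix $Z$, so $\|y_i-y_j\|=\|\psi_i-\psi_j\|$.

**Lemma 7.** $\ \mathbb E\sum_i\big(\|\hat y_i-y_i\|^2+e_i\big)\le47\eta^2R\,d^{-1/4}$.

*Proof.* Write $\|M\|_{\infty\to1}=\max a^\top Mb$, where $a,b$ range over sign vectors. We use three standard facts.

- *Bernstein's maximal inequality* (Boucheron et al., 2013, Chapter 2). Consider $k$ sums, each of independent centered terms bounded by $2$ and with total variance at most $\sigma^2$. Their expected maximum is at most $\sqrt{2\sigma^2\log k}+\frac23\log k$.
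- *Grothendieck's inequality* (see Guédon and Vershynin, 2016). If $X$ is positive semidefinite with diagonal at most $\eta$, then $|\langle M,X\rangle|\le2\eta\|M\|_{\infty\to1}$.
- *The Powers–Størmer inequality* (1970). For positive semidefinite $X,X'$, the quantity $\|X^{1/2}-X'^{1/2}\|_F^2$ is at most the nuclear norm of $X-X'$.

**Masses.** Suppose first that repeated contexts are not removed. Then $W_j(s)$ is replaced by a sum of at most $m$ independent terms in $[0,2\eta/m]$. This sum has mean $c_s\phi_j(s)$ and standard deviation at most $\eta/\sqrt m$.

An observation repeats an earlier one with probability at most $Rm\eta/n\le2d\eta/m$. Removing repeats therefore lowers $\sum_sW_j(s)$ by at most $4d\eta^2/m$ in expectation. Since $m\ge d^2$ and $S\le\eta$,
$$\mathbb Ee_j\le S\eta/\sqrt m+4d\eta^2/m\le5\eta^2/d.\tag{5}$$

**Conditional mean of $C$.** Let $\tilde\phi_i(s)\le2$ be $2/m$ times the number of probes of bag $i$ emitted by $s$. Then $\mathbb E|\tilde\phi_i(s)-\phi_i(s)|\le1/\sqrt m$. Given the coins and the stored contexts, $C_{ij}$ has mean $\bar C_{ij}=\sum_s\tilde\phi_i(s)W_j(s)$. Hence
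$$\mathbb E|\bar C_{ij}-Z_{ij}|\le2\,\mathbb Ee_j+\eta/\sqrt m\le11\eta^2/d.$$

**Fluctuations.** Keep this conditioning and fix sign vectors $a,b$. The sets $B_j$ are disjoint. So $\frac{m^2}{4n}a^\top(C-\bar C)b$ is a sum of at most $Rm$ independent centered terms, one per probe. Each is bounded by $2$ and has variance at most $Rm\eta/n$. By (4), the total variance is at most $2\eta dR$.

The expected maximum over the $4^R$ pairs $(a,b)$ is thus at most $4R\sqrt{\eta d}$. Using $n/m^2\le R/d$, we obtain
$$\mathbb E\|C-Z\|_{\infty\to1}\le\big(16\sqrt{\eta/d}+11\eta^2/d\big)R^2\le27\eta^2R^2/\sqrt d.$$

**Projection.** The matrix $Z$ is feasible in step 4 of the algorithm. Expanding $\|C-\hat Z\|_F^2\le\|C-Z\|_F^2+1$ and applying Grothendieck's inequality gives
$$\|\hat Z-Z\|_F^2\le2\langle C-Z,\hat Z-Z\rangle+1\le8\eta\|C-Z\|_{\infty\to1}+1.$$
The right side has mean at most $217\eta^3R^2/\sqrt d$.

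Since $Z$ has rank at most $S$, the rank-$S$ approximation $\hat Z_S$ satisfies $\|\hat Z_S-Z\|_F\le2\|\hat Z-Z\|_F$. The difference $\hat Z_S-Z$ has rank at most $2S$. The Powers–Størmer inequality now gives
$$\mathbb E\sum_i\|\hat y_i-y_i\|^2\le2\sqrt{2S}\;\mathbb E\|\hat Z-Z\|_F\le42\eta^2R\,d^{-1/4}.$$
Adding (5) over all bags completes the proof. ∎

### D.3 Selecting the landmarks

By Markov's inequality and the choice of $d$, the sum in Lemma 7 is at most $\rho^3\theta R$ with probability at least $0.9$. Assume that this holds and that at least $\gamma R/4$ bags are pure. These events occur together with probability at least $0.8$.

Call bag $i$ *accurate* if $\|\hat y_i-y_i\|\le\rho$. At most $\rho\theta R\le\gamma R/8$ bags are inaccurate, and $\sum_je_j\le\rho\theta R$.

The points $\psi_i$ lie in $[0,\sqrt\eta]^S$, which can be split into at most $\lceil\eta/\rho\rceil^S$ cells of diameter at most $\rho$. Some cell therefore contains at least $\theta R$ bags that are both pure and accurate. With probability at least $\theta$, the index $i_0$ is one of them. Then $I$ contains all of them, so $|I|\ge\theta R$.

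For an accurate $j\in I$ we have $\|\psi_j-\psi_{i_0}\|\le5\rho$. The vector $\psi_{i_0}$ vanishes outside $G$, so Cauchy–Schwarz gives
$$\sum_{s\notin G}c_s\phi_j(s)\le5\rho\sqrt{S\eta}\le5\eta\rho.$$
For every $j$, we have $\sum_sc_s\phi_j(s)\in[1,\eta]$. Since $\rho\theta R\le\rho|I|$, it follows that
$$\sum_{j\in I}\sum_sW_j(s)\ge(1-\rho)|I|\ge\frac{|I|}2,\qquad\sum_{j\in I}\sum_{s\notin G}W_j(s)\le(5\eta+\eta+1)\rho|I|\le7\eta\rho|I|.$$
In terms of the landmarks, these inequalities read
$$q(\Lambda)\ge\frac{m|I|}{4n}\ge\frac{\theta d}{4m}\ge\frac S{\gamma\xi\ell},\qquad q\big(\Lambda\setminus f^{-1}(G)\big)\le14\eta\rho\,q(\Lambda)=\gamma\xi\,q(\Lambda).$$
By Lemma 6, Lemma 4 applies with $u=u_\ell-13\xi$. The policy thus has value at least $u_\ell-16\xi$, which is at least $U(L)-17\xi$ by Lemma 2.

Each repetition succeeds with probability at least $0.8\,\theta\ge\theta/2$. By a union bound, with probability at least $1-\delta$ some repetition succeeds for every $r\in\mathcal R$. Rounding an arbitrary reward function down to $\mathcal R$ costs another $\xi$, for a total of $18\xi=\epsilon$. ∎

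## Appendix E: Proof of Theorem 3 – Observed Rewards

If $L>H$, take the words of Proposition 1(ii) with length $H$ and precision $\epsilon/20$. Apply the selection step of Section 4.2 with accuracy and failure probability $\epsilon/4$. This costs $KH$ samples and loses at most $\alpha+3\epsilon/4\le\epsilon$ in expectation.

For $L\le H$, we distinguish two cases according to a sufficiently large threshold $P_0$, bounded by a fixed power of $A\eta/(\gamma\epsilon)$.

### E.1 Short open-loop horizons

When $L\le P_0$, the following standard tabular bound suffices.

**Lemma 8.** *There is an algorithm that achieves $\mathbb EV^{\hat\pi}\ge V^\star-\epsilon$ with $Pn+H$ samples.*

*Proof.* Within this proof, let $\xi=\epsilon/3$. Let $\ell=\lceil D/\xi\rceil$ if this is at most $\xi H$, and $\ell=H$ otherwise. In both cases $\ell\le P$.

A *trial* performs a scramble, observes a context $x$, plays a uniform action $a$, and records the reward and the next context $x'$. It takes at most $S+2$ steps. Given the past, it produces the pair $(x,a)$ with probability at least $\gamma q(x)/A$.

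Set $\hat Q_{\ell+1}=0$. For $h=\ell,\dots,1$, perform $M$ new trials. Let $\hat Q_h(x,a)$ be the average of the reward plus $\max_b\hat Q_{h+1}(x',b)$ over the first $J$ trials at $(x,a)$, or $0$ if there are fewer. Let $e_h(x,a)$ be the absolute difference between $\hat Q_h(x,a)$ and the conditional mean of the averaged quantity.

Apply Markov's inequality to the waiting time for $J$ trials at $(x,a)$. This gives $\mathbb Ee_h(x,a)\le\ell/\sqrt J+\ell AJ/(\gamma q(x)M)$, and hence
$$\mathbb E\sum_{x,a}q(x)e_h(x,a)\le\ell\Big(\frac{SA}{\sqrt J}+\frac{nA^2J}{\gamma M}\Big)\le\frac\xi2$$
for $J=\lceil(4\ell SA/\xi)^2\rceil$ and $M=\lceil4\ell nA^2J/(\gamma\xi)\rceil$.

Under any policy and any initial latent state, $\mathbb P(x_h=x)\le q(x)$. Telescoping the Bellman errors along the optimal policy and along the greedy policy shows that the latter loses at most $2\sum_{h,x,a}q(x)e_h(x,a)$ over $\ell$ steps. This bound has mean at most $\xi\ell$.

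If $\ell=H$, we are done. Otherwise repeat the greedy policy in blocks of $\ell$ steps. The optimal $\ell$-step total rewards from two latent states differ by at most $D\le\xi\ell$, since one can first travel to the better state. The last incomplete block costs at most $\xi H$. The expected loss per step is therefore at most $3\xi$. ∎

### E.2 Long open-loop horizons

Let $P_0<L\le H$ and run Algorithm 2. The quantities $d$, $1/\theta$ and $L/\ell$ are bounded by fixed powers of $\eta/(\gamma\epsilon)$, and $d\le R\le2dn/L_1^2$. Step 1 costs $KH$ samples, and step 2 costs $Pn/L+H$. We identify four events, each failing with probability at most $\xi$.

**Selection.** By Lemma 2 and Proposition 1(ii), some word in $\mathcal W$ has value at least $V^\star-3\alpha$ from some state. Scores lie in $[0,1]$, so from that state it scores at least $V^\star-4\alpha$ with probability at least $\alpha$. Each run of this word thus does so with probability at least $\gamma\alpha$, given the past.

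Apply Chernoff's bounds and a union bound over the pairs $(w,y)$. With probability at least $1-\xi$, the selected pair satisfies
$$y\ge V^\star-5\alpha,\qquad\max_s\mathbb P(\text{score of }w\ge y\mid s_1=s)\ge\gamma\alpha/4.$$
Condition on such a pair.

**Number of kept runs.** Each new run scores at least $y$ with probability at least $\gamma\cdot\gamma\alpha/4=\theta$, given the past. So $R$ runs are kept, except with probability $e^{-R/4}\le\xi$.

**Luck.** In a given run, for $t\le L_1-\ell+1$, put $v_t=v(s_t,w_t\cdots w_{t+\ell-1})$. Let $Y_t$ be the average observed reward over the same $\ell$ steps. Along each residue class of $t$ modulo $\ell$, the variables $Y_t-v_t$ are martingale differences bounded by $1$, and there are at most $L_1/\ell$ of them. Hence
$$\mathbb E\Big|\sum_t(Y_t-v_t)\Big|\le\sqrt{\ell L_1}\le\alpha\xi\theta L_1/3.$$
There are at most $3R/\theta$ runs, kept or not. By Markov's inequality, these absolute values sum over all runs to at most $\alpha RL_1$, except with probability $\xi$.

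A kept run satisfies $\sum_tY_t\ge L_1y-\ell\ge L_1(V^\star-6\alpha)$. For $P_0$ large, (1) gives $v_t\le u_\ell\le V^\star+\alpha$. Summing over the kept runs,
$$\sum_{\text{kept}}\sum_t(V^\star-v_t)_+\le\sum_{\text{kept}}\sum_t(V^\star+\alpha-v_t)\le8\alpha RL_1.\tag{6}$$

**Mass of the landmarks.** Condition on all latent states and rewards. The $M=R(L_1-\ell+1)\ge RL_1/2$ observations used as landmarks are then independent. The sum of their masses $q(x)$ has mean at least $M/n$ and variance at most $M\eta^2/n^2$. Removing repeats lowers it by at most $M^2\eta^2/n^2$ in expectation. Chebyshev's and Markov's inequalities give
$$\mathbb P\Big(q(\Lambda)<\frac M{2n}\Big)\le\frac{16\eta^2}M+\frac{4\eta^2M}n\le\frac{32\eta^2+8\eta^2d}{L_1}\le\xi$$
for $P_0$ large.

**Conclusion.** When all four events hold,
$$q(\Lambda)\ge\frac{RL_1}{4n}\ge\frac d{4L_1}=\frac S{\gamma\xi\ell}.$$
By (6) and Assumption 2,
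$$\sum_{x\in\Lambda}q(x)\big(V^\star-v(f(x),w_x)\big)_+\le\frac{8\alpha\eta RL_1}n\le32\alpha\eta\,q(\Lambda)=\gamma\xi\,q(\Lambda).$$
Lemma 4 gives $V^{\hat\pi}\ge V^\star-3\xi$. Accounting for the four failure probabilities, $\mathbb EV^{\hat\pi}\ge V^\star-7\xi=V^\star-\epsilon$. ∎
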